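# Avoidance Principle: global convergence of deep residual networks beyond the kernel regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Embedding Principle shows that the loss landscape of a large neural network (NN) contains the critical points of smaller NNs. It leaves open whether training ends at one of them. We prove that gradient flow on all layers of a nonlinear residual network avoids every non-global critical point, and reaches zero loss exponentially fast, in two regimes. In the first, the residual stream is wide compared with the total width of the blocks. The result then holds at every depth and initialization scale: from almost every initialization for linearly independent inputs, and with high probability for arbitrary distinct inputs if the first layer saturates. In the second, a ReLU network is sufficiently deep and its widths are arbitrary. The result then holds for nearly orthonormal inputs and almost every label vector, from every bounded initialization with nonzero readout whose loss is at most that of the zero function. A counterexample shows that near-orthogonality cannot be weakened to linear independence. Neither result uses noise, a small initial loss, or an assumption that the trajectory is bounded or convergent.

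## 1 Introduction

Why gradient methods succeed on the nonconvex loss of a deep NN is a basic question of deep learning theory. It is understood in the neural tangent kernel (NTK) regime, where the network stays close to its linearization [5, 6, 7]. Yet large NNs are also observed to train easily at small initialization and in mean-field scalings, where the weights move far and features are learned [8, 9].

Zhang, Li, Zhang, Luo and Xu [1] approached this observation through the landscape. Their Embedding Principle says that a wide NN inherits every critical point of every narrower NN. They also showed that, under a mild condition, an inherited point can be made a strict saddle, and suggested this as a reason why large NNs are easy to optimize.

Two obstacles separate this picture from a convergence theorem. First, a critical manifold can contain strict saddles and local minima at once [2], and bad local minima exist at arbitrarily large width [4]. Second, the weights can escape to infinity [29], where information on critical points says nothing. In this work we address the dynamical question directly: does training of a large deep NN reach zero loss outside the NTK regime?

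For residual networks we obtain the following answer, which Theorems 1 and 2 make precise.

> ***Avoidance Principle:** a sufficiently wide or sufficiently deep residual network inherits the bad critical points of smaller networks, but its training ends at none of them.*

Width and depth work by different mechanisms. A wide residual stream has a conserved matrix which prevents the blocks from cancelling the error signal, however nonlinear they become. In a deep network the blocks can suppress this signal, but only by a factor $\exp(-O(1+\rho^2))$ after a path of length $\rho$. We prove that $\rho(t)^2=o(\log t)$, which is too slow for the suppression to stop training.

In summary, we obtain the following.

(i) **Width.** If the stream is at least as wide as the total number of vectors that read from it or write to it, training converges at an explicit exponential rate. This holds for any Lipschitz, piecewise smooth block activation and any labels, under the conditions on inputs and initialization in Corollaries 1 and 2.

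(ii) **Depth.** For nearly orthonormal inputs and generic labels, sufficiently deep ReLU residual networks converge exponentially. The required depth and the rate do not depend on the widths (Theorem 2).

(iii) **Limits.** Bad critical points exist in both regimes (Example 1). For correlated inputs, training of a narrow network can fail at every large depth (Proposition 1).

## 2 Related works

Embeddings of critical points go back to Fukumizu and Amari [2]. They were developed for deep NNs in [1] and extended from width to depth in [3].

Outside the NTK regime, Chizat and Bach [10] proved that the mean-field flow of a two-layer NN is globally optimal if it converges. The extension in [11] and the result for deep NNs in [13] are conditional in the same way. Unconditional rates are known when a single hidden layer is trained [12], and convergence is known for two-layer ReLU NNs on orthogonal inputs [14]. For general deep architectures, [15] gives convergence to a neighbourhood of a stationary point, and [16] gives convergence to a positive loss floor under Langevin noise.

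The mean-field limit of residual networks was studied in [17]. The closest results to Theorem 2 are those of Barboni, Peyré and Vialard [18], who require a small initial loss, and of Zhang and Peyré [19], who treat linear blocks and assume a bound on the blocks throughout training. Theorem 2 proves such a bound for nonlinear blocks, under its assumptions on the data.

Conserved imbalance matrices are classical for linear NNs [21]. The idea of turning them into a convergence rate is taken from that setting [22, 19]. Conservation laws of individual residual blocks are studied in [23]. Our law involves the whole network. It comes from the freedom to change basis in the stream, and we borrow the language of reading and writing from [24]. Its effect resembles that of the direct connections to the output studied in [25]. The time-weighted energy estimate in Lemma 5 adapts a standard estimate for convex gradient flows [26].

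## 3 Preliminary

### 3.1 Deep residual networks

We consider $L$ blocks of width $k$, a stream of width $m$, and a branch scale $\beta>0$:

$$
h^{[0]}=W\psi(x),\qquad h^{[l]}=h^{[l-1]}+\beta V^{[l]}\sigma\big(U^{[l]}h^{[l-1]}+b^{[l]}\big),\qquad f_\theta(x)=Ah^{[L]}. \tag{1}
$$

Here $x\in\mathbb R^d$, $W\in\mathbb R^{m\times m_0}$, $U^{[l]}\in\mathbb R^{k\times m}$, $V^{[l]}\in\mathbb R^{m\times k}$ and $A\in\mathbb R^{d'\times m}$. The biases $b^{[l]}$ may be omitted.

The *stem* $\psi$ is either a fixed map, such as the identity, or a trained layer

$$
\psi(x)=m_0^{-1/2}\,\tau(\Omega\tilde x),\qquad \tilde x=(x,1),\quad \Omega\in\mathbb R^{m_0\times(d+1)}. \tag{2}
$$

### 3.2 Loss function

For data $\{(x_i,y_i)\}_{i=1}^n$, the risk is $R(\theta)=\sum_i\ell(f_\theta(x_i),y_i)$. We use $\ell(f,y)=\frac12|f-y|^2$ unless we mention the cross-entropy. Put $r_i=-\nabla\ell(f_\theta(x_i),y_i)$, which is $y_i-f_\theta(x_i)$ for the square loss.

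Let $\partial\sigma(u)$ be the closed interval between the one-sided derivatives of $\sigma$ at $u$. A *gate* $D_i^{[l]}$ is a diagonal matrix whose entries lie in $\partial\sigma$ of the preactivations of sample $i$ in block $l$. Gates $T_i$ for $\tau$ are defined in the same way. Backpropagation reads

$$
z_i^{[L]}=A^\top r_i,\qquad e_i^{[l]}=D_i^{[l]}V^{[l]\top}z_i^{[l]},\qquad z_i^{[l-1]}=z_i^{[l]}+\beta U^{[l]\top}e_i^{[l]}. \tag{3}
$$

### 3.3 Gradient flow

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Gradients are taken in the metric

$$
|\theta|_*^2=|A|^2+|W|^2+\beta\sum_l\big(|U^{[l]}|^2+|V^{[l]}|^2+|b^{[l]}|^2\big)+m_0^{-1}|\Omega|^2 .
$$

With $\sigma_i^{[l]}=\sigma(U^{[l]}h_i^{[l-1]}+b^{[l]})$, gradient flow is

$$
\begin{aligned}
\dot A&=\sum_i r_ih_i^{[L]\top}, & \dot V^{[l]}&=\sum_i z_i^{[l]}\sigma_i^{[l]\top}, & \dot U^{[l]}&=\sum_i e_i^{[l]}h_i^{[l-1]\top},\\
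\dot W&=\sum_i z_i^{[0]}\psi(x_i)^\top, & \dot b^{[l]}&=\sum_i e_i^{[l]}, & \dot\Omega&=\sqrt{m_0}\sum_iT_iW^\top z_i^{[0]}\tilde x_i^\top .
\end{aligned} \tag{4}
$$

**Definition 1 (Training trajectory).** A training trajectory is a locally Lipschitz curve $\theta(t)$, $t\ge0$, which for almost every $t$ satisfies (4) with some choice of gates. We write $R(t)=R(\theta(t))$ and denote its length by $\rho(t)=\int_0^t|\dot\theta|_*$.

For smooth activations this is ordinary gradient flow. For ReLU it is backpropagation with any values $\sigma'(0)\in[0,1]$, in the spirit of [27]. We do not take a convex hull over different choices of gates.

**Lemma 1.** *A training trajectory exists from every initial point. Every training trajectory satisfies $-\dot R=|\dot\theta|_*^2$ almost everywhere.*

### 3.4 Assumptions and conventions of notations

The activations $\sigma$ and $\tau$ are Lipschitz and piecewise $C^1$, with finitely many pieces. We write $\Psi=(\psi(x_1),\dots,\psi(x_n))$, and $s_{\min}$ for the smallest singular value.

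Our coordinates make feature vectors of Euclidean norm of order one. Suppose the ratios of the widths are fixed, the entries of $A,W,U^{[l]},V^{[l]}$ have variance of order $1/m$, and the activation is rescaled to $\sigma(\sqrt k\,\cdot)/\sqrt k$, which leaves ReLU unchanged. Then (4) is the maximal update parametrization [9]. The choice $\beta=1$ gives a plain residual network, and $\beta=1/L$ gives the mean-field scaling in depth [17, 20].

Proofs not given in the main text are in Appendix A.

## 4 Avoidance Principle in width

### 4.1 The imbalance of the residual stream

**Definition 2 (Reading, writing and imbalance).** Let $p=d'+Lk$ and $q=m_0+Lk$. The reading matrix $P\in\mathbb R^{p\times m}$ and the writing matrix $Q\in\mathbb R^{m\times q}$ are given by

$$
P^\top=\big(A^\top,\sqrt\beta\,U^{[1]\top},\dots,\sqrt\beta\,U^{[L]\top}\big),\qquad Q=\big(W,\sqrt\beta\,V^{[1]},\dots,\sqrt\beta\,V^{[L]}\big).
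$$

The imbalance is $M=P^\top P-QQ^\top$. For $m\ge p$, let $\delta(\theta)$ be its $p$-th largest eigenvalue.

**Lemma 2.** *The imbalance is constant along every training trajectory.*

**Lemma 3.** *Let $m\ge p$.*

*(i) For every $\theta$, every choice of gates and every vector $r_i$ in (3), $|z_i^{[0]}|^2\ge\delta(\theta)|r_i|^2$.*

*(ii) If $m\ge p+q$, then $\delta(\theta)\ge s_{\min}\big((P^\top,Q)\big)^2$. If $Q=0$, then $\delta(\theta)=s_{\min}(P)^2$.*

### 4.2 Global convergence

**Theorem 1 (Avoidance Principle in width).** *Let $m\ge p$. Consider a training trajectory with $\delta:=\delta(\theta(0))>0$ and $\Psi^\top\Psi\succeq\lambda I$ for all $t$, where $\lambda>0$. Then*

$$
R(t)\le R(0)e^{-2\delta\lambda t},\qquad \rho(\infty)\le\sqrt{2R(0)/(\delta\lambda)},
$$

*and $\theta(t)$ converges to a global minimizer. For the cross-entropy, $R(t)\le n(1+R(0))^2/(\delta\lambda t)$.*

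*Proof.* By Lemmas 1, 2 and 3(i),

$$
-\dot R\ge|\dot W|^2\ge\lambda\sum_i|z_i^{[0]}|^2\ge\delta\lambda\sum_i|r_i|^2. \tag{5}
$$

For the square loss the right side is $2\delta\lambda R$, which gives the rate. While $R>0$ it also gives $|\dot\theta|_*\le-\dot R/\sqrt{2\delta\lambda R}$, and integration bounds the length.

For the cross-entropy, let $\ell_i$ be the loss of sample $i$. Then $|r_i|\ge1-e^{-\ell_i}\ge\ell_i/(1+R(0))$. Hence $-\dot R\ge\delta\lambda R^2/(n(1+R(0))^2)$, and we integrate. ∎

The next two corollaries verify the hypotheses from the initialization alone.

**Corollary 1 (Almost every initialization).** *Let the stem be fixed, with $\psi(x_1),\dots,\psi(x_n)$ linearly independent. If $m\ge m_0+d'+2Lk$, then the conclusions of Theorem 1 hold for all labels from Lebesgue-almost every initial point. If $W$ and all $V^{[l]}$ start at zero, then $m\ge d'+Lk$ suffices, for almost every value of the other weights.*

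*Proof.* Almost every matrix has full rank, so Lemma 3(ii) applies. ∎

To treat arbitrary inputs with every layer trained, we use the stem (2). Call $\tau$ *saturating* if $\tau=\tau_-$ on $(-\infty,-c]$ and $\tau=\tau_+$ on $[c,\infty)$, for some $c>0$ and $\tau_-\ne\tau_+$. Examples are ReLU6, hard tanh and their mollifications. Put $\bar\tau=\max|\tau_\pm|$.

**Lemma 4.** *Let the inputs be distinct, let $\tau$ be saturating, and let $\Omega(0)$ have independent standard Gaussian entries. There is $\lambda_*>0$, depending only on $\tau$ and the inputs, with the following property. With probability at least $1-n\exp(-m_0\lambda_*/(8n\bar\tau^2))$, every training trajectory has $\Psi^\top\Psi\succeq\frac12\lambda_*I$ for all $t$.*

**Corollary 2 (Arbitrary data).** *In the setting of Lemma 4, let $\beta=1$ and $m\ge4(m_0+d'+2Lk)$. Let the entries of $A,W,U^{[l]},V^{[l]}$ be independent $\mathcal N(0,\alpha^2/m)$, with any $\alpha>0$. With probability at least*

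$$
1-e^{-m/32}-n\exp\big(-m_0\lambda_*/(8n\bar\tau^2)\big),
$$

*for all labels, every training trajectory converges to a global minimizer and satisfies*

$$
R(t)\le R(0)\exp(-\alpha^2\lambda_*t/16).
$$

*Proof.* For $N\le m$, a standard Gaussian $m\times N$ matrix has $s_{\min}\ge\sqrt m-\sqrt N-u$ with probability at least $1-e^{-u^2/2}$ [28]. Take $N=p+q$ and $u=\sqrt m/4$. Lemma 3(ii) gives $\delta\ge\alpha^2/16$. Now apply Lemma 4 and Theorem 1. ∎

**Remark 1.** The required widths do not depend on $\alpha$ or on the labels, so training need not be lazy in the sense of [7]. For instance, let $\sigma(0)=0$, let the biases start at zero, and let $\alpha$ be small. The initial operator norms are $O(\alpha)$. To fit labels of order one, some of them, or some bias, must grow to order one.

**Remark 2.** The proofs of Lemmas 2 and 3 never use the formula for $e_i^{[l]}$. Thus Theorem 1 also holds for blocks $V^{[l]}F^{[l]}(U^{[l]}h)$, where $F^{[l]}:\mathbb R^k\to\mathbb R^k$ is any smooth trained network of any inner size.

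## 5 Avoidance Principle in depth

When $Lk\ge m$, the imbalance no longer protects the error signal. We now show that depth can take over. In this section $\beta=1/L$, the stem is the identity, there are no biases, and the output is scalar. We write

$$
A=a^\top,\qquad f=(f_\theta(x_i))_{i=1}^n,\qquad G=(x_i^\top x_j)_{i,j},\qquad \kappa_l=1+\|U^{[l]}\|+\|V^{[l]}\| .
$$

### 5.1 Global convergence

**Definition 3 (Generic labels).** A vector $y\in\mathbb R^n$ is generic if the $2^n$ sums $\sum_{i\in I}y_i^2$, $I\subset\{1,\dots,n\}$, are distinct.

The non-generic vectors lie in finitely many quadrics, so they form a null set.

**Theorem 2 (Avoidance Principle in depth).** *For every generic $y$ and every $B\ge1$ there is $\varepsilon=\varepsilon(y,B)\in(0,\frac12]$ with the following property. Let $d,m,k,L$ be arbitrary, and suppose that:*

*(D1) $\|G-I\|\le\varepsilon$.*

*(D2) $\sigma$ is 1-Lipschitz, and $\sqrt k\,|\sigma(u)-gu|\le\varepsilon$ for all $u$ and all $g\in\partial\sigma(u)$.*

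*(D3) At $t=0$, $\ B^{-1}\le|a|\le B$, $\ \max_i|Wx_i|\le B$ and $R\le\frac12|y|^2+\varepsilon$.*

*(D4) At $t=0$, $\ \frac1L\sum_l\kappa_l^2\le B^2$ and $\max_l\kappa_l^2\le\varepsilon L$.*

*Then every training trajectory converges to a global minimizer, with*

$$
R(t)\le\varepsilon^{-1}e^{-\varepsilon t},\qquad \rho(\infty)\le\varepsilon^{-1}.
$$

Condition (D1) holds for one-hot inputs and for whitened linearly independent inputs. For fixed $n$, it also holds with high probability for random unit vectors in high dimension. Condition (D2) holds for ReLU, for leaky ReLU, and for sufficiently sharp softplus. The number $\frac12|y|^2$ in (D3) is the loss of the zero function. If every $\kappa_l\le B$, then (D4) holds as soon as $L\ge B^2/\varepsilon$.

**Corollary 3 (Gaussian initialization).** *Fix a generic $y$, a scale $\alpha>0$ and an upper bound on $k/m$. Let $\sigma$ be ReLU and let all weights be independent $\mathcal N(0,\alpha^2/m)$. There is $\varepsilon>0$ such that, under (D1), the conclusion of Theorem 2 holds with probability tending to one as $\min(L,m)\to\infty$.*

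### 5.2 Slow growth of the trajectory

The proof of Theorem 2 rests on two lemmas. The first concerns only scalar functions of time. In its application, $v_i$ stands for $|Wx_i|$.

**Lemma 5 (Slow growth).** *Let $y$ be generic. Let $f:[0,\infty)\to\mathbb R^n$ and $\rho,v_1,\dots,v_n:[0,\infty)\to[0,\infty)$ be locally Lipschitz. Put $r=y-f$ and $R=\frac12|r|^2$. Suppose that, almost everywhere,*

$$
\dot\rho\ge0,\qquad \dot\rho^2\le-\dot R,\qquad |\dot v_i|\le2\dot\rho,\qquad v_i\dot v_i=r_if_i. \tag{6}
$$

*Then $R(\infty)=\frac12\sum_{i\in I}y_i^2$ for some set $I$, and*

$$
\int_0^\infty t\,|\dot R|\,dt<\infty,\qquad \rho(t)^2=o(\log t).
$$

The last relation in (6) expresses homogeneity: rescaling $Wx_i$ rescales $f_i$. A sample predicted with the wrong sign therefore uses up the finite amount $v_i^2$. The proof turns this observation into a bound on the time integral of $R-R(\infty)$.

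**Lemma 6 (A priori estimates).** *There is $C_0=C_0(y,B)$ with the following property. Assume (D1)–(D4) with some $\varepsilon\le\frac12$. Put $v_i=|Wx_i|$ and $\Gamma=\Gamma(\rho)=\exp(C_0(1+\rho^2))$. Along every training trajectory, almost everywhere:*

*(i) $\dot\rho+|\dot f|\le\Gamma$ and $|\dot v_i|\le2\dot\rho$;*

*(ii) $|v_i\dot v_i-r_if_i|\le\varepsilon\Gamma$;*

*(iii) $\dot\kappa_l\le\Gamma\sqrt R\,\kappa_l$ for every $l$;*

*(iv) whenever $\max_l\kappa_l^2\le L$,*

$$
-\dot R\ge\Gamma^{-1}\big(|f|^2+(B^{-1}-\rho)_+^2\big)R. \tag{7}
$$

*Proof of Theorem 2.* Suppose the theorem is false. For each integer $\nu\ge2$ there is then a trajectory which satisfies (D1)–(D4) with $\varepsilon=1/\nu$ and violates one of the two bounds. The widths and the depth may depend on $\nu$. We mark its quantities with a superscript $\nu$. All initial risks are at most $\bar R=\frac12|y|^2+1$.

*Step 1: a limit.* Fix $T$. On $[0,T]$, Lemma 1 gives $\rho^\nu\le\sqrt{T\bar R}$, so $\Gamma(\rho^\nu)$ is bounded uniformly in $\nu$. By Lemma 6(iii) and (D4), $\max_l\kappa_l^2\le C_TL/\nu$ on $[0,T]$. Hence (7) holds on $[0,T]$ for all large $\nu$.

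By Lemma 6(i) and the Arzelà–Ascoli theorem, a subsequence of $(f^\nu,v^\nu,\rho^\nu)$ converges locally uniformly to a locally Lipschitz limit $(f,v,\rho)$. Put $R=\frac12|y-f|^2$. For $t_1<t_2$ we have

$$
\big(\rho^\nu(t_2)-\rho^\nu(t_1)\big)^2\le(t_2-t_1)\big(R^\nu(t_1)-R^\nu(t_2)\big).
$$

This inequality passes to the limit, and so do the integrated forms of Lemma 6(i), (ii) and (iv). Differentiating, we find that the limit satisfies (6) and (7) almost everywhere. Moreover $\rho(0)=0$ and $R(0)\le\frac12|y|^2$.

*Step 2: the limit reaches zero loss.* We have $R(1)<\frac12|y|^2$. Otherwise $R$ would be a positive constant on $[0,1]$, contradicting (7) near $t=0$. Hence

$$
|f(t)|\ge|y|-\sqrt{2R(1)}>0\qquad\text{for }t\ge1 .
$$

Lemma 5 gives $\Gamma(\rho(t))=t^{o(1)}$. So (7) yields $-\dot R\ge t^{-1/2}R$ for large $t$, and $R(t)=O(e^{-2\sqrt t})$. Since $\rho(j+1)-\rho(j)\le\sqrt{R(j)}$, the number $\rho_*=\rho(\infty)$ is finite.

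*Step 3: return to finite depth.* Put $\Gamma_*=\Gamma(\rho_*+2)$ and $\mu=|y|^2/(4\Gamma_*)$. By Step 2 there is $T$ such that, for all large $\nu$ in the subsequence,

$$
R^\nu(T)\le\min\big(|y|^2/8,\ \mu/16\big),\qquad \rho^\nu(T)\le\rho_*+1 .
$$

Let $t_*$ be the first time at which $\rho^\nu=\rho_*+2$ or $\max_l\kappa_l^2=L$. By Step 1, $t_*>T$ for large $\nu$.

On $[T,t_*)$ we have $|f^\nu|\ge|y|/2$, so (7) gives $-\dot R^\nu\ge\mu R^\nu$. As in the proof of Theorem 1,

$$
R^\nu(t)\le R^\nu(T)e^{-\mu(t-T)},\qquad \rho^\nu(t)\le\rho^\nu(T)+2\sqrt{R^\nu(T)/\mu}\le\rho_*+\tfrac32. \tag{8}
$$

Thus $\int_0^{t_*}\sqrt{R^\nu}\,dt\le J:=\sqrt{\bar R}\,(T+2/\mu)$. Lemma 6(iii) then gives $\kappa_l^2\le e^{2\Gamma_*J}L/\nu\le L/2$ on $[0,t_*)$ for large $\nu$.

Hence $t_*=\infty$, and (8) holds for all $t\ge T$ with constants independent of $\nu$. For large $\nu$ this implies both bounds of the theorem with $\varepsilon=1/\nu$, a contradiction. Finally, finite length gives convergence of $\theta(t)$. ∎

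**Remark 3.** For orthonormal inputs, (6) holds exactly for bias-free ReLU networks with a trained, fully connected first layer, by the same Euler identity as in Lemma 6(ii). This includes the bias-free ReLU version of the networks in [1], at any depth, width and initialization. For generic labels, Lemma 5 shows that their trajectories have length $o(\sqrt{\log t})$.

## 6 Analysis of the Avoidance Principle

### 6.1 Embedded critical points persist

**Example 1.** Take ReLU without biases, the identity stem, two orthonormal inputs, $y=(1,-2)$ and $m=k=1$. Put

$$
a=Wx_1=1,\qquad Wx_2=0,\qquad V^{[1]}=-U^{[1]}=\sqrt{2/\beta},
$$

and let all other blocks vanish. The blocks compute $h\mapsto|h|$. Every nearby network has nonnegative output, so this point is a local minimum, with $R=2<\frac12|y|^2$.

It is stationary for (4), with gate $\frac12$ for the second sample in the first block. It stays stationary after padding with zeros to any $m$ and $k$, which is a null embedding in the sense of [1].

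Thus bad critical points exist at every width and depth. For $m\ge p$, this one has $\delta\le0$, so the imbalance separates it from the trajectories of Theorem 1. For $\beta=1/L$ and $B=4$, it satisfies every hypothesis of Theorem 2 except $\max_l\kappa_l^2\le\varepsilon L$. That hypothesis therefore cannot be dropped.

### 6.2 Correlated inputs

**Proposition 1.** *Let $0<c<1$. Let $x_1,x_2$ be unit vectors with $x_1^\top x_2=-c$, and let $y=(-1,-2)$. There are a leaky ReLU and a constant $B$ with the following property. For every large $L$, the network of Section 5 with $m=k=1$ has an initialization that satisfies (D3) and $\max_l\kappa_l\le B$, from which $R(t)>\frac12$ for all $t$.*

So (D1) cannot be replaced by linear independence, and its tolerance must depend on $B$. In the example, the blocks suppress the wrongly predicted first sample. This forces the embedding of the second sample to grow, and the correlation drags the first sample further to the wrong side. By Corollary 1, a wide stream removes this failure for almost every initialization.

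### 6.3 Gradient descent

**Corollary 4.** *Assume the hypotheses of Theorem 1 or Theorem 2, with the square loss and $C^2$ activations. For every sufficiently small constant step size, gradient descent from the same initial point converges linearly to a global minimizer.*

## 7 Conclusion and discussion

We have proved that residual networks which are wide enough or deep enough train to zero loss, although they inherit bad critical points from smaller networks. The proofs do not classify critical points or keep the weights near their initial values. They bound the whole trajectory, in one case by a conservation law and in the other by a slow-growth estimate. For these networks, this establishes the easy optimization that the Embedding Principle was proposed to explain.

The results fall short of the general problem. Global convergence of fully connected networks of fixed depth in the feature-learning regime is not proved here. Theorem 1 needs a stream wider than the sum of the block widths, and it does not allow normalization of the stream. For arbitrary inputs, Corollary 2 relies on the stem neurons that are saturated from the start. Theorem 2 needs scalar outputs, its constant $\varepsilon$ is not explicit, and it excludes tied labels such as $y\in\{\pm1\}^n$ with $n\ge2$. We do not know whether this last restriction is necessary. Which global minimizer is selected, and how it generalizes, also remain open.

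## Appendix A Theoretical details

### Proof of Lemma 1

Let $\mathcal B(\theta)$ be the compact set of right sides of (4), over all gates. If $u(t)$ is locally Lipschitz, then $\dot u=0$ almost everywhere on each level set of $u$. Hence, for almost every $t$, $\frac d{dt}\sigma(u)=g\dot u$ for all $g\in\partial\sigma(u)$. The same holds for $\tau$. Applying this layer by layer to any locally Lipschitz curve $\theta$, we get, for almost every $t$,

$$
-\dot R=\langle w,\dot\theta\rangle_*\qquad\text{for all }w\in\mathcal B(\theta(t)). \tag{9}
$$

Taking $w=\dot\theta$ gives the energy identity.

For existence, mollify $\sigma$ and $\tau$ at scale $1/j$. Let $R_j$ be the resulting risk and $\theta_j$ its gradient flow from the given point. The bound $|\theta_j(t)-\theta(0)|_*^2\le tR_j(0)$ shows that these flows are global and uniformly Lipschitz on each $[0,T]$. A subsequence converges locally uniformly to a curve $\theta$, with $\dot\theta_j\rightharpoonup\dot\theta$ weakly in $L^2[0,T]$.

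Limit points of the mollified derivatives are admissible gates. So $\operatorname{dist}(\dot\theta_j(t),\mathcal B(\theta(t)))\to0$ for every $t$. By (9) and bounded convergence,

$$
\int_0^T|\dot\theta|_*^2=\lim_j\int_0^T\langle\dot\theta_j,\dot\theta\rangle_*=R(0)-R(T)=\lim_j\int_0^T|\dot\theta_j|_*^2 .
$$

Thus $\dot\theta_j\to\dot\theta$ strongly in $L^2$, and almost everywhere along a further subsequence. Therefore $\dot\theta(t)\in\mathcal B(\theta(t))$ almost everywhere. ∎

### Proof of Lemma 2

Put $N^{[l]}=\sum_iz_i^{[l]}h_i^{[l]\top}$. By (4), $N^{[L]}=A^\top\dot A$ and $N^{[0]}=\dot WW^\top$. By (1), (3) and (4),

$$
\begin{aligned}
N^{[l]}-N^{[l-1]}&=\sum_iz_i^{[l]}\big(h_i^{[l]}-h_i^{[l-1]}\big)^\top-\sum_i\big(z_i^{[l-1]}-z_i^{[l]}\big)h_i^{[l-1]\top}\\
&=\beta\dot V^{[l]}V^{[l]\top}-\beta U^{[l]\top}\dot U^{[l]} .
\end{aligned}
$$

Summing over $l$ gives $P^\top\dot P=\dot QQ^\top$. Adding the transposed identity gives $\dot M=0$ almost everywhere. ∎

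### Proof of Lemma 3

(i) Since $P^\top P\succeq M$, the $p$-th largest eigenvalue of $P^\top P$ is at least $\delta(\theta)$. As $P$ has $p$ rows, this means $PP^\top\succeq\delta(\theta)I_p$. By (3),

$$
z_i^{[0]}=P^\top\big(r_i,\sqrt\beta\,e_i^{[1]},\dots,\sqrt\beta\,e_i^{[L]}\big).
$$

This proves the claim when $\delta(\theta)>0$, and otherwise it is trivial.

(ii) Let $Z=(P^\top,Q)$ and suppose first that $Z$ has full column rank. The vectors in the range of $Z$ that are orthogonal to the range of $Q$ form a space of dimension $p$. For such a vector $u$,

$$
u^\top Mu=|Pu|^2=|Z^\top u|^2\ge s_{\min}(Z)^2|u|^2 .
$$

The min-max principle gives the bound, and continuity extends it to all $Z$. The case $Q=0$ is immediate. ∎

### Proof of Lemma 4

Call a row $\omega$ of $\Omega$ *saturated* if $|\omega^\top\tilde x_i|>c$ for all $i$. This is an open condition, and the velocity of $\omega$ vanishes while it holds. So a row that is saturated at $t=0$ never moves.

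Let $s(\omega)=(\tau(\omega^\top\tilde x_i))_i$ for saturated $\omega$, and $s(\omega)=0$ otherwise. At all times,

$$
\Psi^\top\Psi\succeq\frac1{m_0}\sum_{j=1}^{m_0}s(\omega_j(0))\,s(\omega_j(0))^\top .
$$

Choose a direction in which the inputs have distinct projections, and order them accordingly. For $0\le j\le n$, consider the vector whose first $j$ entries are $\tau_-$ and whose other entries are $\tau_+$. It equals $s(\omega)$ on a nonempty open set of $\omega$. Consecutive differences of these vectors span $\mathbb R^n$. Hence $\lambda_*:=\lambda_{\min}(\mathbb E\,ss^\top)>0$.

We use the matrix Chernoff inequality [30]. If $X_j$ are independent positive semidefinite $n\times n$ matrices with $\|X_j\|\le K$, and $\mu=\lambda_{\min}(\sum_j\mathbb EX_j)$, then $\lambda_{\min}(\sum_jX_j)\ge\mu/2$ with probability at least $1-ne^{-\mu/(8K)}$. Take $K=n\bar\tau^2$ and $\mu=m_0\lambda_*$. ∎

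### Proof of Lemma 5

Put $g=-\dot R\ge0$, $N=\max_iv_i^2$ and $\Pi(f)=\max_i|(y_i-f_i)f_i|$.

The function $g$ is integrable, and $\rho(t)\le\rho(T)+(t\int_T^\infty g)^{1/2}$ for every $T\le t$. Hence $\rho^2=o(t)$. By (6),

$$
N(t)=o(t),\qquad \Pi(f)^2\le4Ng\quad\text{almost everywhere}. \tag{10}
$$

*Step 1: the limiting level.* Since $g$ is integrable, there are times $t_j\to\infty$ at which (10) holds and $t_jg(t_j)\to0$. Then $\Pi(f(t_j))\to0$. As $f$ is bounded, a subsequence of $f(t_j)$ converges to a zero $f^I$ of $\Pi$. Such a zero has entries $0$ on a set $I$ and $y_i$ outside $I$. Thus $R(\infty)=\frac12\sum_{i\in I}y_i^2$.

*Step 2: the samples outside $I$.* By genericity, all $y_i$ are nonzero and distinct zeros of $\Pi$ have distinct losses. So for large $T$, $f^I$ is the only zero of $\Pi$ in the compact set

$$
\mathcal K=\big\{f: R(\infty)\le\tfrac12|y-f|^2\le R(T)\big\}.
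$$

Near $f^I$ we have $|r_j|\le2\Pi/|y_j|$ for $j\notin I$. On the rest of $\mathcal K$, $\Pi$ is bounded below. Since $f(t)\in\mathcal K$ for $t\ge T$, (10) gives a constant $C_1$ such that

$$
\tfrac12\sum_{j\notin I}r_j^2\le C_1Ng\qquad\text{for almost every }t\ge T. \tag{11}
$$

*Step 3: the samples in $I$.* Since $y_i=r_i+f_i$,

$$
\tfrac12r_i^2-\tfrac12y_i^2=-r_if_i-\tfrac12f_i^2\le-v_i\dot v_i .
$$

Summing over $I$ and adding (11), we obtain

$$
R-R(\infty)\le-\frac12\frac d{dt}\sum_{i\in I}v_i^2+C_1Ng .
$$

Integration by parts now gives, for $t\ge T$,

$$
\int_T^t(s-T)g\,ds=\int_T^t\big(R(s)-R(t)\big)\,ds\le\frac12\sum_{i\in I}v_i(T)^2+C_1\int_T^tNg\,ds .
$$

As $N(s)=o(s)$, there is $C_2$ with $C_1N(s)\le\frac12(s-T)+C_2$ for all $s\ge T$. Absorbing the first of these terms into the left side, we get

$$
\int_T^\infty(s-T)g\,ds\le\sum_{i\in I}v_i(T)^2+2C_2R(T)<\infty .
$$

*Step 4: the length.* For $t\ge T'\ge1$, the Cauchy–Schwarz inequality gives

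$$
\rho(t)-\rho(T')\le\Big(\int_{T'}^\infty sg\,ds\Big)^{1/2}(\log t)^{1/2}.
$$

The integral tends to zero as $T'\to\infty$. Hence $\rho^2=o(\log t)$. ∎

### Proof of Lemma 6

Call a quantity *tame* if it is at most $\exp(C(1+\rho^2))$ for some $C=C(y,B)$. Sums and products of a fixed number of tame quantities are tame.

Since $|x_i|\le2$, we have $|\dot v_i|\le2\dot\rho$. Thus $v_i\le B+2\rho$. Also $|a|\le B+\rho$ and $|r|^2\le|y|^2+1$.

Put $\Lambda=\frac1L\sum_l\kappa_l^2$. Minkowski's inequality gives $\sqrt\Lambda\le B+\sqrt2\rho$, so $e^\Lambda$ is tame.

Write $z_i^{[l]}=r_i\zeta_i^{[l]}$, where

$$
\zeta_i^{[L]}=a,\qquad \zeta_i^{[l-1]}=\big(I+L^{-1}U^{[l]\top}D_i^{[l]}V^{[l]\top}\big)\zeta_i^{[l]}. \tag{12}
$$

By (D2), $|\sigma(u)|\le|u|+1$ for $u\in\mathbb R^k$, and the gates have norm at most one. Each block therefore multiplies $1+|h_i|$ in the forward pass, and $|\zeta_i|$ in the backward pass, by at most $1+\kappa_l^2/L$. Hence

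$$
1+|h_i^{[l]}|\le e^\Lambda(1+v_i),\qquad |\zeta_i^{[l]}|\le e^\Lambda|a|, \tag{13}
$$

and both are tame.

*Parts (i) and (iii).* Let $\nabla f_i$ be the coefficient of $r_i$ in (4). Its components in $a$ and $W$ are tame. Its components in $U^{[l]}$ and $V^{[l]}$ have Frobenius norm at most $\kappa_l|\zeta_i^{[l]}|(1+|h_i^{[l-1]}|)$. This gives (iii).

It also shows that $|\nabla f_i|_*$ is tame, since the weighted sum over the blocks contributes a factor $\Lambda$. Part (i) follows from $\dot\theta=\sum_ir_i\nabla f_i$ and $\dot f_i=\langle\nabla f_i,\dot\theta\rangle_*$.

*Part (ii).* Put $u=U^{[l]}h_i^{[l-1]}$. By (1) and (12),

$$
\langle\zeta_i^{[l]},h_i^{[l]}\rangle-\langle\zeta_i^{[l-1]},h_i^{[l-1]}\rangle=L^{-1}\big\langle\zeta_i^{[l]},V^{[l]}\big(\sigma(u)-D_i^{[l]}u\big)\big\rangle .
$$

Summing over $l$ and using (D2) and (13), we get

$$
\big|f_i-\langle\zeta_i^{[0]},Wx_i\rangle\big|\le\varepsilon\Lambda e^\Lambda|a| .
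$$

On the other hand, (4) gives $v_i\dot v_i=\sum_jG_{ij}r_j\langle\zeta_j^{[0]},Wx_i\rangle$. Together with (D1), this proves (ii).

*Part (iv).* If $\kappa_l^2\le L$, the matrix in (12) has smallest singular value at least $1-\kappa_l^2/(4L)\ge e^{-\kappa_l^2/L}$. Thus $|\zeta_i^{[0]}|\ge e^{-\Lambda}|a|$. Since $G\succeq\frac12I$,

$$
-\dot R\ge|\dot W|^2\ge\tfrac12\sum_ir_i^2|\zeta_i^{[0]}|^2\ge e^{-2\Lambda}|a|^2R. \tag{14}
$$

Finally, $|a|\ge B^{-1}-\rho$ and $|f_i|\le|a|\,|h_i^{[L]}|$, where $|h_i^{[L]}|$ is tame. This gives (7). ∎

### Proof of Corollary 3

A standard Gaussian $k\times m$ matrix has norm at most $\sqrt k+\sqrt m+u$ with probability at least $1-e^{-u^2/2}$ [28]. So the $\kappa_l$ are independent with uniformly bounded fourth moments.

Choose $B$ large in terms of $\alpha$ and the bound on $k/m$, and take $\varepsilon=\varepsilon(y,B)$. Chebyshev's inequality gives the first part of (D4) with probability $1-O(1/L)$. The second part fails with probability at most $\mathbb E\kappa_1^4/(\varepsilon^2L)$.

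As $m\to\infty$, $|a|$ and $|Wx_i|$ concentrate at $\alpha$ and $\alpha|x_i|$. Given all weights except $a$, the output $f_i$ is centred Gaussian with variance $\alpha^2|h_i^{[L]}|^2/m$. By (13) this variance is $O(1/m)$ on the preceding events. Hence (D3) holds with probability tending to one. ∎

### Proof of Proposition 1

Put $K=8/c^2$, $\gamma=1/(2K)$ and $\sigma(u)=\max(u,\gamma u)$. Consider parameters of the form

$$
U^{[l]}=-V^{[l]}=\sqrt w\ \text{ for all }l,\qquad Wx_1=\xi_1,\qquad Wx_2=-\xi_2,
$$

with $a,\xi_1,\xi_2>0$ and $0<w<L$. No preactivation vanishes here, so the flow is smooth and unique, and by symmetry it preserves this form. The outputs are

$$
f_1=a\xi_1(1-w/L)^L,\qquad f_2=-\phi,\qquad \phi=a\xi_2(1-\gamma w/L)^L .
$$

Put $E=-r_1f_1=f_1(1+f_1)$ and $F=r_2f_2=\phi(2-\phi)$. Then (4) becomes

$$
\dot a=\frac{F-E}a,\qquad \dot\xi_1=\frac{cF}{\xi_2}-\frac E{\xi_1},\qquad \dot\xi_2=\frac F{\xi_2}-\frac{cE}{\xi_1},\qquad \dot w=2w\Big(\frac E{1-w/L}-\frac{\gamma F}{1-\gamma w/L}\Big).
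$$

*Initialization.* Take $a=\xi_1=\xi_2=\sqrt{8K}$ and choose $w$ so that $\phi=\frac32$. Then $\gamma w\le\log(16K/3)$, so the weights are bounded independently of $L$. Bernoulli's inequality gives $1-w/L\le(1-\gamma w/L)^{1/\gamma}$, and hence

$$
f_1\le8K\Big(\frac3{16K}\Big)^2=\frac9{32K}.
$$

Thus $KE\le\frac9{16}<\frac34=F$ and $R(0)<1$. In particular (D3) holds.

*Invariance.* We claim that the inequalities

$$
F>KE,\qquad \xi_1>\tfrac c2\xi_2,\qquad w<L \tag{15}
$$

hold for all time. While they hold, $a$ and $\xi_2$ increase, so both are at least $\sqrt{8K}$. Also $1<\phi<2$, because $R<1$, $f_1>0$ and $F>0$. Then $1-\gamma w\le(1-\gamma w/L)^L<1/(4K)$, which gives $w>K$. So the trajectory can leave the smooth region only by violating (15).

On bounded time intervals $\dot w=O((1-w/L)^{L-1})$. So for $L\ge2$, $w$ cannot reach $L$ in finite time, and $E>0$ at any first time of violation. Two cases remain.

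If $\xi_1=\frac c2\xi_2$ at that time, then

$$
\dot\xi_1-\tfrac c2\dot\xi_2\ge\frac E{\xi_2}\Big(\frac{cK}2-\frac2c\Big)>0 .
$$

If $F=KE$ at that time, then $\dot w\ge wE\ge KE$. Moreover $\dot a/a\le E/8$, $\dot\xi_2/\xi_2\le E/8$ and $\dot\xi_1/\xi_1\le E/4$. Hence

$$
\frac{\dot\phi}\phi\le\frac E4-\gamma KE<0,\qquad \frac{\dot f_1}{f_1}\le\frac{3E}8-KE<0 .
$$

Since $\phi>1$, the function $F-KE$ has positive derivative.

Both cases are impossible at a first time of violation. So (15) holds forever, $f_1>0$, and $R\ge\frac12(1+f_1)^2>\frac12$. ∎

### Proof of Corollary 4

Let $\theta_*$ be the limit of the flow. At $\theta_*$, the lower bounds on $|\dot W|^2$ in (5) and (14) hold with arbitrary vectors in place of the residuals. So the Jacobian of the outputs is surjective there. On a ball around $\theta_*$ we therefore have $|\nabla R|_*^2\ge\mu R$ for some $\mu>0$, and $\nabla R$ is Lipschitz.

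For a small step size $\eta$, every step taken from the concentric ball of half the radius satisfies $R_{j+1}\le R_j-\frac\eta2|\nabla R|_*^2$. Hence

$$
R_{j+1}\le(1-\eta\mu/2)R_j,\qquad \eta|\nabla R|_*\le4\mu^{-1/2}\big(\sqrt{R_j}-\sqrt{R_{j+1}}\big).
$$

Thus iterates that come close enough to $\theta_*$ stay in the smaller ball and converge linearly to a zero of $R$. Euler's method converges on bounded time intervals, so for small $\eta$ the iterates do come that close. ∎
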